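# Rectilinear picture compression in three dimensions: an almost polynomial gap between box covers and antirectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a binary array, the *rectilinear picture compression problem* asks for the minimum number $\theta$ of boxes whose union is the set of entries with value 1. The classical lower bound for $\theta$ is the maximum size $\alpha$ of an *antirectangle*, a set of such entries no two of which lie in a common box of ones. In two dimensions $\theta=O(\alpha\log\alpha)$. We show that no bound of the form $\alpha(\log\alpha)^{O(1)}$ holds in three dimensions: there are arrays with arbitrarily large $\alpha$ and $\theta\ge\alpha^{1+c/(\log\log\alpha)^2}$, where $c>0$ is a constant. The same arrays satisfy this inequality when $\theta$ is replaced by its linear programming bound. The main step is a construction of two-dimensional posets on $n$ elements whose Hasse diagrams have no stable set larger than $n^{1-c/(\log\log n)^2}$.

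*Keywords:* rectilinear picture compression, antirectangles, duality gap, Hasse diagrams

## 1. Introduction

This work concerns the quality of the lower bounds available for the *rectilinear picture compression problem* (RPC). The input is a binary matrix, and its entries with value 1 must be covered by as few rectangles of ones as possible. We study the same problem for three-dimensional arrays, where boxes take the place of rectangles.

Let $M$ be the set of entries with value 1, and let $R(M)$ be the set of boxes contained in $M$. Koch and Marenco [1] start from the following formulation, whose optimal value we denote by $\theta(M)$.

$$\min\Big\{\sum_{r\in R(M)}x_r\ :\ \sum_{r\ni p}x_r\ge1\ \text{ for } p\in M,\quad x\in\{0,1\}^{R(M)}\Big\}.\tag{1}$$

Their study of the maximum subarray problem is aimed at computing the value $\theta^*(M)$ of the linear relaxation by column generation. An older bound comes from the integer solutions of the dual of this relaxation, which are called *antirectangles*. If $\alpha(M)$ is the maximum size of an antirectangle, then $\alpha\le\theta^*\le\theta$. As in every set covering problem, $\theta/\theta^*\le1+\ln|M|$. The quality of $\alpha$ depends on the geometry.

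In the plane, Chvátal asked whether $\theta=\alpha$. Szemerédi and Chung found counterexamples, and Erdős then asked whether $\theta/\alpha$ is bounded [2]. Győri proved that equality holds for vertically convex pictures [3]. For general planar pictures, the work of Franzblau [4] gives $\theta=O(\alpha\log\alpha)$. We refer to [5] for this history and for the question of a primal-dual algorithm based on antirectangles. Heinrich-Litan and Lübbecke [6] proposed $\theta^*$ as a stronger substitute for $\alpha$.

We show that the situation changes sharply in dimension three. For every large $n$ we construct a connected set $M\subseteq\{1,\dots,3n\}^3$ with

$$\theta(M)\ \ge\ \theta^*(M)\ \ge\ n^{c/(\log\log n)^2}\,\alpha(M).$$

These sets have tunnels and cavities. Since $\theta\le4\alpha^3$ in three dimensions, the ratio $\theta/\alpha$ is never more than polynomial in $\alpha$.

The proof goes through the Hasse diagrams of planar point sets. Kříž and Nešetřil [7] showed that these graphs have unbounded chromatic number. Chen, Pach, Szegedy and Tardos [8] obtained stability number $O(n(\log\log n)^2/\log n)$ from random points, and later work includes [9, 10]. All the earlier constructions known to us in a fixed dimension save only a polylogarithmic factor over $n$. We save a factor $n^{c/(\log\log n)^2}$.

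Our construction repeatedly squares a random point set. It orders digits in opposite directions on the two axes, as in the classical van der Corput set. Its starting point is the digit exposure argument of [8], and its analysis uses the conditioning technique known as correlation rounding [11, 12].

The paper is structured as follows. Section 2 gives the definitions and the polynomial upper bound. Section 3 associates an array with each planar point set. Section 4 constructs the point sets and is the core of this work. Section 5 derives the main theorem, and Section 6 lists the questions that remain.

## 2. Covers and antirectangles

We write $[n]=\{1,\dots,n\}$, and all logarithms are natural. A *box* is a product of integer intervals. Following [1], $\square(p,q)$ denotes the smallest box containing $p$ and $q$.

Let $M$ be a finite nonempty subset of $\mathbb Z^2$ or $\mathbb Z^3$, whose elements we call *cells*. Two cells $p,q\in M$ *see each other* if $\square(p,q)\subseteq M$. An antirectangle is a set of cells no two of which see each other. By linear programming duality, $\theta^*(M)$ is the largest total nonnegative weight that can be placed on $M$ so that every box in $R(M)$ has weight at most 1.

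**Proposition 1.** *If $M\subseteq\mathbb Z^3$, then $\theta(M)\le4\alpha(M)^3$.*

*Proof.* Call a cell of $M$ a *top cell* if the cell directly above it is not in $M$. Top cells at different heights do not see each other, so top cells occur at no more than $\alpha=\alpha(M)$ heights. The same holds in each of the six directions. Hence the boundary faces of $M$ orthogonal to a given axis lie in at most $2\alpha$ planes. The vertical planes determine fewer than $4\alpha^2$ bounded prisms. Within each prism $M$ is a union of boxes with distinct top heights, and there are at most $\alpha$ of these. $\square$

## 3. The array of a point set

A *point set* is a finite subset $V$ of the plane in which no two points share a coordinate. We write $u<v$ if both coordinates of $u$ are smaller than those of $v$.

**Definition 1.** *The Hasse diagram $G(V)$ is the graph on $V$ in which $u<v$ are adjacent if there is no $w\in V$ with $u<w<v$. We denote by $\beta(V)$ the maximum size of a stable set of $G(V)$.*

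The graph $G(V)$ has no triangles, since three pairwise comparable points form a chain. The next result turns it into an array. The third dimension allows many copies of $G(V)$ to share the boxes covering all the other cells.

**Proposition 2.** *For every point set $V$ with $n$ points there is a face-connected set $M\subseteq[3n]^3$ with*

$$\theta^*(M)\ge n^2/2\qquad\text{and}\qquad n\le\alpha(M)\le n\beta(V)+6n.$$

*Proof.* Replacing coordinates by their ranks, assume $V\subseteq[n]^2$. For $v=(x,y)\in V$, call $p_v=(3x-1,3y-1)$ a *marked* cell, and call $(3x-2,3y)$ and $(3x,3y-2)$ the *holes* of $v$. Let $\Pi$ be $[3n]^2$ without the holes, and let $\Pi_0$ be $\Pi$ without the marked cells (see Figure 1). Let $M$ consist of $2n-1$ layers, the odd ones equal to $\Pi$ and the even ones equal to $\Pi_0$.

$$\begin{array}{|c|c|c|}\hline0&1&1\\\hline1&\mathbf 1&1\\\hline1&1&0\\\hline\end{array}\qquad\qquad\begin{array}{|c|c|c|}\hline0&1&1\\\hline1&0&1\\\hline1&1&0\\\hline\end{array}$$

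*Figure 1: The surroundings of $p_v$ in an odd layer (left) and in an even layer (right).*

The rows and columns of the marked cells lie entirely in $\Pi$, and every other cell of $\Pi$ is adjacent to such a row. Hence $\Pi$ and $M$ are connected.

We claim that $p_u$ and $p_v$ see each other in $\Pi$ if and only if $uv$ is an edge of $G(V)$. If $u$ and $v$ are incomparable, then $\square(p_u,p_v)$ contains a hole of $u$. If $u<v$, then $\square(p_u,p_v)$ contains no hole of $u$ or $v$, and it contains a hole of another point $w$ exactly when $u<w<v$. This proves the claim.

The set $M$ has $n^2$ marked cells. Marked cells in different layers do not see each other, so $\alpha(M)\ge n$. Since $G(V)$ has no triangles, a box in $R(M)$ contains at most two marked cells. Giving weight $1/2$ to each marked cell shows $\theta^*(M)\ge n^2/2$.

Each row of $\Pi_0$ misses exactly one cell, so $\Pi_0$ is a union of at most $6n$ rectangles. Extended through all layers, these cover the unmarked cells of $M$. An antirectangle therefore has at most $6n$ unmarked cells. By the claim, it has at most $\beta(V)$ marked cells in each of the $n$ odd layers. $\square$

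## 4. Hasse diagrams without large stable sets

We construct random point sets by repeated squaring. The bound on $\beta$ alone does not carry through the induction, so we first formulate a stronger property.

### 4.1. Robust distributions

We use the entropy $H$, the mutual information $I$, and the relative entropy $D(\nu\|\mu)=\sum_\omega\nu(\omega)\log(\nu(\omega)/\mu(\omega))$ on finite spaces. Besides the chain rule and the data processing inequality, we need the following standard facts (see, e.g., [13, Chapter 4]).

* **(E1)** For every real function $f$, we have $\mathbb E_\nu f\le D(\nu\|\mu)+\log\mathbb E_\mu e^f$. Since $e^z\le1+2z$ on $[0,1]$, this gives $\mathbb E_\nu f\le D(\nu\|\mu)+2\,\mathbb E_\mu f$ whenever $0\le f\le1$.
* **(E2)** If $\mu$ is the product of distributions $\mu_i$, and $\nu_i$ are the corresponding marginals of $\nu$, then $\sum_iD(\nu_i\|\mu_i)\le D(\nu\|\mu)$.
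* **(E3)** Let $W$ be a function of the outcome, and let $\nu_w$ be $\nu$ conditioned on $W=w$. Then $\sum_w\nu(W=w)D(\nu_w\|\mu)=D(\nu\|\mu)+H(W)$, with the entropy taken under $\nu$.

For a point set $V\subseteq[N]^2$ and $A,B\subseteq[N]$, let $\beta(V;A,B)$ be the maximum size of a stable set of $G(V)$ contained in $A\times B$.

**Definition 2.** *A distribution $\mu$ on point sets in $[N]^2$ has density $\mathbb E_\mu|V|/N$. It is $(\lambda,\Lambda)$-robust if*

$$\mathbb E_\nu\,\beta(V;A,B)\ \le\ \lambda\sqrt{|A||B|}+\Lambda\,D(\nu\|\mu)\tag{2}$$

*for all $A,B\subseteq[N]$ and every distribution $\nu$ on point sets in $[N]^2$.*

Taking $\nu=\mu$ and $A=B=[N]$ gives $\mathbb E_\mu\beta(V)\le\lambda N$. The first term in (2) behaves like an operator norm, and will roughly be squared in each step. The second term pays for conditioning on information about a stable set. The first part of the next proof follows [8].

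**Lemma 1.** *For every $\lambda>0$ there exist $N$ and a $(\lambda,N)$-robust distribution of density 1 on point sets in $[N]^2$.*

*Proof.* Take an integer $r\ge\max\{2,16/\lambda^2\}$, and let $h=r^23^r$ and $N=r3^h$. Give each abscissa in $[N]$ an independent uniform height in $[0,1)$, and replace the heights by their ranks. Let $\mu$ be the distribution of the resulting point set.

Fix a set $J$ of at least $3N/r$ abscissas, and reveal the ternary digits of the heights one position at a time. After $\ell<h$ positions, the points form at most $3^\ell\le N/r$ classes with equal digits. Split each class, from left to right, into groups of $r$ consecutive points, the last group being possibly smaller. There are at most $2N/r$ groups. Hence at least $N/r$ elements of $J$ lie in groups with two or more elements of $J$, and there are at least $N/r^2$ such groups.

In each of these groups choose $i<i'$ in $J$. With probability at least $3^{-r}$, the next digit is 0 for $i$, 1 for $i'$, and 2 for the rest of the group. In this case $i$ and $i'$ are adjacent. Indeed, a point between them in both coordinates would belong to their group, and would thus be higher than $i'$. These events are independent for different groups, so $J$ is stable with probability at most $\exp(-h3^{-r}N/r^2)=e^{-N}$. A union bound over $J$ yields

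$$\mathbb E_\mu\beta(V)\le3N/r+N(2/e)^N\le4N/r.$$

We also have $\mathbb E_\mu|V\cap(A\times B)|=|A||B|/N$. The geometric mean of the two bounds gives $\mathbb E_\mu\beta(V;A,B)\le2\sqrt{|A||B|/r}$. Now (2) follows from (E1) with $f=\beta(V;A,B)/N$. $\square$

### 4.2. The squaring construction

Let $\mu$ be a distribution on point sets in $[N]^2$, and let $m$ be a positive integer. For all $i,j\in[N]$ and $s,t\in[m]$, choose independently

* point sets $C_{it}$ and $R_{js}$ with distribution $\mu$, and
* *shifts* $c_{itj}$ and $d_{jsi}$, uniformly distributed in $[m]$.

A quadruple $z=(i,t,j,s)$ is *present* if $C_{it}$ has a point $(i',j)$ and $R_{js}$ has a point $(i,j')$. In this case $i'$ and $j'$ are unique, and we give $z$ the coordinates

$$x(z)=(i,\ t,\ i',\ c_{itj}-s+m),\qquad y(z)=(j,\ s,\ j',\ d_{jsi}-t+m).\tag{3}$$

We order $[N]\times[m]\times[N]\times[2m]$ lexicographically and identify it with $[2N^2m^2]$. Once the random choices are fixed, each of $x(z)$ and $y(z)$ determines $z$. The present quadruples thus form a point set $V$, whose distribution we denote by $\mu^{[m]}$.

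By independence, $\mathbb E|V|=m^2(\mathbb E|C_{11}|)^2$. Hence, if $\mu$ has density $\delta$, then $\mu^{[m]}$ has density $\delta^2/2$.

**Lemma 2.** *Let $J$ be a stable set of $G(V)$. For each $(i,t)$, the set*

$$J_{it}=\{(i',j)\in C_{it}:\ (i,t,j,s)\in J\text{ for some }s\}$$

*is stable in $G(C_{it})$. The analogous statement holds for each $R_{js}$.*

*Proof.* Let $(i_1',j_1)<(i_2',j_2)$ be adjacent in $G(C_{it})$, and let $z_1=(i,t,j_1,s_1)$ and $z_2=(i,t,j_2,s_2)$ be present. Then $z_1<z_2$, and it suffices to show that they are adjacent.

Suppose $z_1<z<z_2$. By (3), $z=(i,t,j,s)$ for some $j$ and $s$, and the point $(i',j)\in C_{it}$ lies weakly between the two given points. Hence $j=j_e$ for some $e\in\{1,2\}$, and $s\ne s_e$. But for fixed $(i,t,j)$, increasing $s$ decreases $x$ and increases $y$. So $z$ and $z_e$ are incomparable, a contradiction. The case of $R_{js}$ is symmetric. $\square$

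A stable set thus makes a selection in every $C_{it}$ and in every $R_{js}$, and each of its points must be selected on both sides. The selection in $C_{it}$ cannot depend on $s$, and the selection in $R_{js}$ cannot depend on $t$. The next lemma shows that, for large $m$, the two sides cannot coordinate much.

**Lemma 3.** *Let $\mu$ be $(\lambda,\Lambda)$-robust, with $0<\lambda\le1/e$ and $\Lambda\ge1$. Let $L=2+3\log(Nm)$, and assume*

$$m\ \ge\ 8\Lambda L^2/\lambda^{14}.\tag{4}$$

*Then $\mu^{[m]}$ is $\big(18\lambda^2\log(1/\lambda),\ 6\Lambda m\big)$-robust.*

*Proof.* Fix $A,B\subseteq[2N^2m^2]$, and let $S=\sqrt{|A||B|}$ and $\varepsilon=\lambda^4$. Exchanging the axes if necessary, assume $|A|\le S\le|B|$. If $|A|\le\lambda^2S$, the required bound follows from $\beta(V;A,B)\le|A|$. So we may assume

$$1\le|A|\le S\le|B|\le S/\lambda^2.\tag{5}$$

Let $\omega$ be the list of all random choices in the construction, and let $\pi$ be its distribution, which is a product. Consider a distribution for $V$ with finite relative entropy $D$ with respect to $\mu^{[m]}$. Extend it to a distribution $\nu$ for $\omega$ by using the conditional distribution of $\omega$ given $V$ under $\pi$. Then $D(\nu\|\pi)=D$. All entropies below are taken under $\nu$.

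**Step 1: light points.** Let $a(i,t,i')$ be the number of elements of $A$ beginning with $(i,t,i')$. Call this triple *heavy* if $a(i,t,i')\ge\varepsilon m$, and define heavy triples $(j,s,j')$ from $B$ in the same way. A point of $V\cap(A\times B)$ is *light* if at least one of its two triples is not heavy.

Let $T$ count the points of $V\cap(A\times B)$ whose first triple is not heavy. Under $\pi$, fix all choices except the shifts $c_{itj}$. This determines the present quadruples and their $y$-coordinates. At most $|B|$ of them have $y(z)\in B$, and each of these is counted by $T$ with probability at most $\varepsilon$. Grouping them by $(i,t,j)$ writes $T$ as a sum of independent variables with values in $[0,m]$. Hence $\mathbb E_\pi e^{T/m}\le e^{2\varepsilon|B|/m}$, and (E1) gives $\mathbb E_\nu T\le2\varepsilon|B|+mD$. Adding the symmetric bound and using (5), we get

$$\mathbb E_\nu(\text{number of light points})\ \le\ 4\lambda^2S+2mD.\tag{6}$$

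For each $\omega$, fix a largest stable set $J$ of $G(V)$ that is contained in $A\times B$ and has no light points. It remains to bound $\mathbb E_\nu|J|$.

**Step 2: recording the selections.** Define $\xi_{itj}=(i',c_{itj})$ if $(i',j)\in J_{it}$ for some $i'$, and $\xi_{itj}=*$ otherwise. Symmetrically, define $\zeta_{jsi}=(j',d_{jsi})$ if $J$ contains a quadruple $(i,t,j,s)$ for some $t$, and $\zeta_{jsi}=*$ otherwise.

For every quadruple $z=(i,t,j,s)$, present or not, let $F_z$ be the indicator of the event

$$\xi_{itj}=(i',c)\ne*\quad\text{and}\quad(i,t,i',c-s+m)\in A.$$

Define $F'_z$ from $\zeta_{jsi}$ and $B$ in the same way. Then

$$|J|\le\sum_zF_zF'_z\qquad\text{and}\qquad\sum_zF_z\le|A|,\tag{7}$$

where the second inequality holds because different $z$ with $F_z=1$ give different elements of $A$.

Let $\Xi_t=(\xi_{itj})_{i,j\in[N]}$. We claim that

$$\sum_tH(\Xi_t)\le\frac{L|A|}{\varepsilon m}\qquad\text{and}\qquad\sum_{j,s,i}H(\zeta_{jsi})\le\frac{L|B|}{\varepsilon m}.\tag{8}$$

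The variable $\Xi_t$ is determined by specifying, for each heavy triple $(i,t,i')$, either that it is unused or a pair $(j,c)$. There are at most $|A|/(\varepsilon m)$ heavy triples in total, and $\log(Nm+1)\le L$. This proves the first bound.

For the second bound, let $p$ be the probability that $\zeta_{jsi}\ne*$. Then

$$H(\zeta_{jsi})\le p\log\frac{eNm}{p}\le p\log(eN^3m^3)+\frac1{N^2m^2},$$

where we used $p\log(\eta/p)\le\eta$ with $\eta=1/(N^2m^2)$. There are $N^2m$ such variables. Those different from $*$ use distinct heavy triples, so the probabilities $p$ sum to at most $|B|/(\varepsilon m)$. Since $1/m\le|B|/(\varepsilon m)$, the claim follows.

**Step 3: removing correlations.** Let $q=\lceil L/\lambda^8\rceil\le2L/\lambda^8$. Independently of $\omega$ and of each other, choose $t_1,\dots,t_q$ uniformly in $[m]$ and $\ell$ uniformly in $\{0,\dots,q-1\}$. Let $W=(\Xi_{t_1},\dots,\Xi_{t_\ell})$. We write $\operatorname{Av}$ for the average over these indices. For fixed indices, $W$ is a function of $\omega$.

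For each variable $\zeta=\zeta_{jsi}$, the chain rule gives

$$\sum_{e=0}^{q-1}I(\Xi_{t_{e+1}};\zeta\mid\Xi_{t_1},\dots,\Xi_{t_e})\le H(\zeta),$$

hence $\operatorname{Av}\sum_tI(\Xi_t;\zeta\mid W)\le(m/q)H(\zeta)$. Now $F_z$ is a function of $\Xi_t$, and $F'_z$ is a function of $\zeta_{jsi}$. By (8) and (5),

$$\operatorname{Av}\sum_zI(F_z;F'_z\mid W)\ \le\ \frac{L|B|}{\varepsilon q}\ \le\ \lambda^2S.\tag{9}$$

Moreover, by (8) and (4),

$$4\Lambda m\operatorname{Av}H(W)\ \le\ 4\Lambda m\cdot\frac qm\cdot\frac{L|A|}{\varepsilon m}\ \le\ \frac{8\Lambda L^2}{\lambda^{12}m}\,S\ \le\ \lambda^2S.\tag{10}$$

**Step 4: each side separately.** Fix the indices and a value $w$ of $W$ with positive probability. Define

$$u_z=\mathbb E_{\nu_w}F_z,\qquad v_z=\mathbb E_{\nu_w}F'_z,\qquad K_w=\Lambda m\,D(\nu_w\|\pi).$$

We claim that every set $Z$ of quadruples satisfies

$$\sum_{z\in Z}u_z\le\lambda\sqrt{|A||Z|}+K_w\qquad\text{and}\qquad\sum_{z\in Z}v_z\le\lambda\sqrt{|B||Z|}+K_w.\tag{11}$$

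Let $b(i,t,j)$ be the number of $s$ with $(i,t,j,s)\in Z$. For $h\in[m]$, let

$$A_{ith}=\{i':a(i,t,i')\ge h\},\qquad Z_{ith}=\{j:b(i,t,j)\ge h\}.$$

A point $(i',j)\in J_{it}$ contributes at most $\min\{a(i,t,i'),b(i,t,j)\}$ to $\sum_{z\in Z}F_z$. This minimum equals the number of $h\in[m]$ with $(i',j)\in A_{ith}\times Z_{ith}$. By Lemma 2,

$$\sum_{z\in Z}F_z\le\sum_{i,t,h}\beta(C_{it};A_{ith},Z_{ith}).$$

Apply (2) to each term, with the distribution of $C_{it}$ under $\nu_w$. We have $\sum|A_{ith}|\le|A|$ and $\sum|Z_{ith}|=|Z|$, so by the Cauchy–Schwarz inequality the first terms of (2) sum to at most $\lambda\sqrt{|A||Z|}$. Each $C_{it}$ occurs $m$ times, so by (E2) the second terms sum to at most $K_w$. This proves the first inequality in (11), and the second one is symmetric.

**Step 5: multiplying the two sides.** For $\tau\in(0,1]$, let $Z_\tau=\{z:v_z>\tau\}$. By (11), $\tau|Z_\tau|\le\lambda\sqrt{|B||Z_\tau|}+K_w$, and therefore

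$$\sqrt{|Z_\tau|}\le\lambda\sqrt{|B|}/\tau+\sqrt{K_w/\tau}.$$

We bound $\sum_{z\in Z_\tau}u_z$ by (7) when $\tau\le\varepsilon$, and by (11) otherwise. This gives

$$\begin{aligned}\sum_zu_zv_z&=\int_0^1\sum_{z\in Z_\tau}u_z\,d\tau\\&\le\varepsilon|A|+\int_\varepsilon^1\Big(\frac{\lambda^2S}{\tau}+\lambda\sqrt{\frac{|A|K_w}{\tau}}+K_w\Big)d\tau\\&\le\varepsilon|A|+4\lambda^2S\log(1/\lambda)+2\lambda\sqrt{|A|K_w}+K_w\\&\le\big(2+4\log(1/\lambda)\big)\lambda^2S+2K_w.\end{aligned}\tag{12}$$

Finally, apply (E1) to the function $F_zF'_z$, comparing the joint distribution of $(F_z,F'_z)$ under $\nu_w$ with the product of its marginals. We obtain

$$\mathbb E_{\nu_w}F_zF'_z\le I(F_z;F'_z\mid W=w)+2u_zv_z.$$

Sum over $z$, and average over $w$ and over the indices. By (E3), the average of $K_w$ is $\Lambda m(D+\operatorname{Av}H(W))$. Hence (7), (9), (10) and (12) give

$$\mathbb E_\nu|J|\le\big(6+8\log(1/\lambda)\big)\lambda^2S+4\Lambda mD.$$

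Adding (6), and using $\log(1/\lambda)\ge1$ and $\Lambda\ge1$, we conclude that

$$\mathbb E_\nu\,\beta(V;A,B)\le18\lambda^2\log(1/\lambda)\,S+6\Lambda mD.\qquad\square$$

### 4.3. Iterating the construction

We now apply Lemma 3 repeatedly.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some point set $V$ with $n$ points satisfies*

$$\beta(V)\le n^{1-c/(\log\log n)^2}.$$

*Proof.* Let $\mu_0$ and $N_0$ be given by Lemma 1 for $\lambda_0=e^{-10}$, and let $\Lambda_0=N_0$. Let $b\ge2N_0$ be an integer constant to be chosen below. For $k\ge0$, define $m_k=b^{(k+2)2^k}$ and

$$\mu_{k+1}=\mu_k^{[m_k]},\quad N_{k+1}=2N_k^2m_k^2,\quad\lambda_{k+1}=18\lambda_k^2\log(1/\lambda_k),\quad\Lambda_{k+1}=6\Lambda_km_k.$$

We first estimate these parameters.

* The numbers $\kappa_k=\log(1/\lambda_k)$ satisfy $\kappa_{k+1}=2\kappa_k-\log(18\kappa_k)$. By induction, $10\le\kappa_k\le10\cdot2^k$. Hence
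$$\frac{\kappa_k}{2^k}\ge10-\sum_{i\ge0}\frac{\log(180\cdot2^i)}{2^{i+1}}=10-\log360>4.$$
* Since $\sum_{i<k}(i+2)2^i=k2^k$, we have $\Lambda_k=6^kN_0\,b^{k2^k}$.
* Since $2N_{k+1}=(2N_km_k)^2$, we have
$$\log(2N_k)=2^k\Big(\log(2N_0)+\sum_{i<k}(i+2)\log b\Big)\le2^k(k+2)^2\log b.\tag{13}$$
It follows that $L_k=2+3\log(N_km_k)\le3\cdot2^k(k+3)^2\log b$.

Condition (4) therefore holds at step $k$ provided that

$$b^{2^{k+1}}\ \ge\ 72N_0\cdot24^k(k+3)^4e^{140\cdot2^k}(\log b)^2.$$

The right-hand side is at most $C^{2^k}(\log b)^2$, for a constant $C$ independent of $k$ and $b$. So a sufficiently large $b$ works for all $k$, and Lemma 3 shows that every $\mu_k$ is $(\lambda_k,\Lambda_k)$-robust.

The density of $\mu_k$ is $2^{1-2^k}$. Thus, under $\mu_k$, we have $\mathbb E|V|\ge e^{-2^k}N_k$ and $\mathbb E\beta(V)\le e^{-4\cdot2^k}N_k$. Consequently some outcome $V_k$ satisfies $\beta(V_k)<e^{-2^k}|V_k|$. In particular, $e^{2^k}<|V_k|\le N_k$.

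Given a large $n$, take the largest $k$ with $N_k^2\le n$. Place $\lfloor n/|V_k|\rfloor$ copies of $V_k$ in disjoint ranges of abscissas and ordinates, and add fewer than $|V_k|$ points outside these ranges to reach $n$ points. Each copy keeps its edges, so the resulting set $V$ satisfies

$$\beta(V)\le ne^{-2^k}+\sqrt n\le2ne^{-2^k}.$$

From $e^{2^k}\le n$ we get $k=O(\log\log n)$. From $n<N_{k+1}^2$ and (13) we then get $2^k=\Omega(\log n/(\log\log n)^2)$, and the result follows. $\square$

## 5. The gap between covers and antirectangles

We can now prove the main result.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some face-connected set $M\subseteq[3n]^3$ has $\alpha(M)\ge n$ and*

$$\theta(M)\ge\theta^*(M)\ge n^{c/(\log\log n)^2}\,\alpha(M).$$

*Moreover, $\theta^*(M)\ge\alpha^{1+c/(\log\log\alpha)^2}$, where $\alpha=\alpha(M)$.*

*Proof.* Apply Proposition 2 to the point set $V$ of Theorem 1. Then $\alpha(M)\le7n\beta(V)$, so $\theta^*(M)/\alpha(M)\ge n/(14\beta(V))$. This gives the first bound after decreasing $c$. Since $n\le\alpha\le7n^2$, the second bound follows after decreasing $c$ once more. $\square$

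In particular, consider any algorithm for three-dimensional RPC that returns a cover together with an antirectangle certifying its quality. Whatever its running time, it cannot guarantee a polylogarithmic ratio between their sizes. The same holds in every dimension $d\ge3$, by placing $M$ in a three-dimensional slice.

Theorem 1 also has a consequence outside picture compression. A coloring of a point set is *conflict-free* if every axis-parallel rectangle containing points of the set contains some color exactly once [14]. Chan [15] proved that $O(n^{0.368})$ colors always suffice. The earlier lower bounds known to us are polylogarithmic.

**Corollary 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some set of $n$ points in the plane needs at least $n^{c/(\log\log n)^2}$ colors in every conflict-free coloring.*

*Proof.* Take $V$ from Theorem 1. The ends of an edge of $G(V)$ are the only points in the rectangle that they span, so they receive different colors. Every color class thus has at most $\beta(V)$ points. $\square$

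## 6. Conclusions

In the plane, the antirectangle bound and the linear programming bound for RPC are both within a logarithmic factor of the optimum. We have shown that, in three dimensions, the former can be weaker by an almost polynomial factor. This gives a theoretical reason for computing the linear relaxation of (1), as pursued in [1], when passing to three-dimensional arrays.

Proposition 1 and Theorem 2 show that the largest ratio $\theta/\alpha$ among three-dimensional arrays with $\alpha\le a$ is $\exp\big((\log a)^{1+o(1)}\big)$. They do not decide whether it reaches $a^\gamma$ for some fixed $\gamma>0$. Our loss of $(\log\log a)^2$ in the exponent comes from the size of $m$ in (4).

The results say nothing about the planar ratio or about the integrality gap $\theta/\theta^*$. The arrays of Proposition 2 also rely on their cavities, and it would be interesting to determine how large $\theta/\alpha$ can be when the union of the cells is homeomorphic to a ball.
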